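\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\uh}{{\upharpoonright}}
\newcommand{\KM}{\mathit{KM}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Pot}{\mathrm{P}}
\newcommand{\En}{\mathrm{E}}

\begin{document}

\title{Tame energy randomness cannot be amplified}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a computable kernel $\phi(n,t)$, nondecreasing in $t$, call $X\in2^\omega$ $\phi$-random if $\sum_n\phi(n,\epsilon2^{-\KM(X\uh n)})<\infty$ for some $\epsilon>0$. Under a computability hypothesis on $\phi$, called tameness, we show that this is randomness for a measure of finite $\phi$-energy, and that Turing reductions cannot improve on it. For every family of tame kernels there is an $X$, random for the family, such that any $\Sigma^0_2$ lower bound on a priori complexity that is met by some $Y\leq_T X$ is already met by every sequence that is random for the family. Hence Muchnik reducibility between these notions coincides with inclusion. For example, for computable $s\in(0,1)$, some strongly $s$-random sequence computes no $s$-energy random sequence. The non-amplification theorem fails without tameness, and it fails for $\Pi^0_2$ bounds.
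\end{abstract}

\maketitle

%%%%%%%%
\section{Introduction}
%%%%%%%%

A sequence that is not Martin-L\"of random may still be partially random, in the sense that its initial segments have high complexity. The extraction problem asks whether an algorithm with access to such a sequence can always produce a more random one. Miller \cite{Miller} gave a negative answer for effective Hausdorff dimension, by constructing a sequence of dimension $1/2$ that computes nothing of larger dimension. Greenberg and Miller \cite{GM} found a sequence of dimension $1$ that computes no Martin-L\"of random.

Hudelson \cite{Hudelson} refined Miller's theorem. Recall that $X$ is \emph{strongly $h$-random} if $\KM(X\uh n)\geq h(n)-O(1)$, where $\KM$ is a priori complexity, and \emph{strongly $s$-random} if this holds for $h(n)=sn$. For suitable computable $h$, Hudelson built a strongly $h$-random sequence that computes no $Y$ with $K(Y\uh n)\geq h(n)+(1+\epsilon)\log_2h(n)-O(1)$, where $K$ is prefix-free complexity (see also \cite[Remark~3.7]{HHSY}).

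These results concern bounds that are imposed on each length separately. Potential theory leads to finer notions. In their study of random closed sets, Diamondstone and Kjos-Hanssen \cite{DK} called $X$ \emph{$s$-energy random} if it is random for a measure of finite Riesz $s$-energy. Energy also enters the work of Allen, Bienvenu, and Slaman \cite{ABS} on the zeros of Brownian motion. Miller and Rute \cite{MR} proved that, for computable $s\in(0,1)$, $s$-energy randomness is equivalent to
\[
\sum_{n\in\omega}2^{sn-\KM(X\uh n)}<\infty.
\]
Strong $s$-randomness says only that the terms of this series are bounded. The difference between the two notions is not captured by any computable bound on individual lengths (Remark~\ref{rem:pointwise}). Our aim is to show that the Turing degrees preserve even differences of this kind.

\begin{thm}\label{thm:s}
Let $s\in(0,1)$ be computable. There is an $X\in2^\omega$ that computes no $s$-energy random sequence, although
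\[
\sum_{n\in\omega}\bigl(2^{sn-\KM(X\uh n)}\bigr)^p<\infty\quad\text{for every }p>1.
\]
In particular, $X$ is strongly $s$-random.
\end{thm}

This is one case of a general theorem, for which we need some terminology. Let $\M=2^{-\KM}$ be the universal left-c.e.\ semimeasure, and let $\M_X\in[0,1]^\omega$ be the sequence $n\mapsto\M(X\uh n)$.

A \emph{kernel} is a computable function $\phi\colon\omega\times[0,\infty)\to[0,\infty)$ that is nondecreasing in its second argument and has $\phi(n,0)=0$. It is \emph{tame} if $\sum_n\phi(n,C2^{-n})$ is finite and computable, uniformly in $C\in\omega$. A sequence $u$ of nonnegative reals is \emph{$\phi$-summable} if $\sum_n\phi(n,\epsilon u(n))<\infty$ for some $\epsilon>0$, and $X$ is \emph{$\phi$-random} if $\M_X$ is $\phi$-summable. For a set $\F$ of kernels, \emph{$\F$-summable} and \emph{$\F$-random} mean that the property holds for every $\phi\in\F$.

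A \emph{complexity condition} is a $\Sigma^0_2$-class $\Q\subseteq[0,1]^\omega$ such that if $u\in\Q$ and $v\in[0,1]^\omega$ is bounded by a constant multiple of $u$, then $v\in\Q$. We say that $Y$ \emph{satisfies} $\Q$ if $\M_Y\in\Q$. Martin-L\"of randomness, strong $h$-randomness for computable $h$, and $\psi$-randomness for any kernel $\psi$ all have this form. Finally, a \emph{profile} is a sequence $m$ with $m(0)=1$ and $m(n)/2\leq m(n+1)\leq m(n)$ for all $n$. Profiles need not be computable.

\begin{thm}\label{thm:main}
Let $\F$ be any set of tame kernels. There is an $\F$-random $X$ such that, for every complexity condition $\Q$, the following are equivalent.
\begin{enumerate}
\item\label{it:some} Some $Y\leq_T X$ satisfies $\Q$.
\item\label{it:every} Every $\F$-random sequence satisfies $\Q$.
\item\label{it:profile} Every $\F$-summable profile belongs to $\Q$.
\end{enumerate}
\end{thm}

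Three aspects of this theorem deserve comment.

First, it solves the extraction problem for all of these notions at once. In the worst case no reduction does better than the identity, and \eqref{it:profile} turns each instance of the problem into a question about numerical series. Both effectivity hypotheses are needed (Remarks~\ref{rem:tame} and~\ref{rem:pi2}).

Second, the proof needs a nonlinear form of the Miller--Rute theorem. In Theorem~\ref{thm:energy} we show that for every tame $\phi$, $\phi$-randomness is randomness for a measure of finite $\phi$-energy. The main result of \cite{MR} is the case $\phi(n,t)=f(n)t$, under an additional hypothesis called amicability. The kernels $(2^{sn}t)^p$ give the dyadic Wolff potentials of nonlinear potential theory \cite{HW}.

Third, the combinatorial core is a statement about arbitrary measurable maps (Theorem~\ref{thm:pullback}). For any such map, there is a set of inputs that is at least as spread out as a given profile, and whose image is at most that spread out. This holds at all lengths simultaneously, up to an absolute constant. The closest earlier result that we know is due to M\'ath\'e \cite{Mathe}, who used a random construction to prove a version for Hausdorff dimension. We obtain the constant by using the rounding method of Beck and Fiala \cite{BF}.

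%%%%%%%%
\section{Effective randomness}
%%%%%%%%

For $\sigma\in2^{<\omega}$, the cylinder above $\sigma$ is $[\sigma]$. Measures are finite Borel measures, $\|\mu\|$ is the total mass of $\mu$, and $\lambda$ is the fair-coin measure. If $\nu$ is a measure on the set $2^N$ of strings of length $N$, then $\nu[\tau]$ is the mass of the extensions of $\tau$; it is $0$ when $|\tau|>N$.

We have $0<\M\leq1$ and $\M(\sigma0)+\M(\sigma1)\leq\M(\sigma)$. Every nonnegative left-c.e.\ function on strings that satisfies the latter inequality is bounded by a constant multiple of $\M$.

Let $\mathcal P$ be the effectively compact space of probability measures on $2^\omega$. For $\mu\in\mathcal P$, \emph{$\mu$-random} means Martin-L\"of random for $\mu$ relative to $\mu$. We use three standard facts; see \cite{Gacs,DM} and \cite[Section~2]{MR}.
\begin{itemize}
\item[(R1)] If $X$ is $\mu$-random, then $\M(X\uh n)=O(\mu[X\uh n])$. For computable $\mu$ the converse holds too.
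\item[(R2)] A nonnegative $\mu$-integrable function that is lower semicomputable relative to $\mu$ is finite at every $\mu$-random sequence.
\item[(R3)] There is a $\Sigma^0_1$-class $\mathcal U\subseteq\mathcal P\times2^\omega$ such that each section $\mathcal U^\mu$ has $\mu$-measure at most $1/2$ and contains every sequence that is not $\mu$-random.
\end{itemize}

Every complexity condition can be written as
\begin{equation}\label{eq:Qk}
\Q=\bigcup_{k\in\omega}\Q_k,\qquad \Q_0\subseteq\Q_1\subseteq\cdots,
\end{equation}
where the $\Q_k$ are uniformly $\Pi^0_1$ and closed downward in the pointwise order. This is because $[0,1]^\omega$ is effectively compact, so that the downward closure of a $\Pi^0_1$-class is uniformly $\Pi^0_1$. For $\psi$-randomness one can take $\Q_k=\{u\colon\sum_n\psi(n,2^{-k}u(n))\leq k\}$.

%%%%%%%%
\section{Nonlinear energy randomness}
%%%%%%%%

Fix a tame kernel $\phi$. Being computable, it is continuous in its second argument.

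\begin{defn}
For a measure $\mu$ and $k\in\omega$, let
\[
\Pot^k\mu(X)=\sum_{n\geq k}\phi(n,\mu[X\uh n]).
\]
The \emph{$\phi$-potential} of $\mu$ is $\Pot\mu=\Pot^0\mu$. We use the same notation for semimeasures. The \emph{$\phi$-energy} of $\mu$ is
\[
\En(\mu)=\int\Pot\mu\;d\mu=\sum_{\sigma\in2^{<\omega}}\mu[\sigma]\,\phi(|\sigma|,\mu[\sigma]).
\]
\end{defn}

Call a measure \emph{simple} if it has a locally constant, rational-valued density with respect to $\lambda$. A simple measure $\mu$ has clopen support, and $\Pot^k\mu$ is locally constant. If the density is at most $C$, then the series for $\Pot^k\mu$ is dominated by $\sum_n\phi(n,C2^{-n})$. So by tameness, the values of $\Pot^k\mu$ can be computed from $\mu$ and $k$.

The sequence $\M_X$ can drop abruptly, which a profile cannot do. To repair this, for a measure or semimeasure $\mu$ define
\[
\widehat\mu_X(n)=\max_{k\leq n}2^{k-n}\mu[X\uh k].
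\]
Then $\widehat\M_X\geq\M_X$, and $\widehat\M_X$ is a constant multiple of a profile.

\begin{thm}\label{thm:energy}
Let $\phi$ be a tame kernel. The following are equivalent for $X\in2^\omega$.
\begin{enumerate}
\item\label{it:series} $X$ is $\phi$-random.
\item\label{it:measure} $X$ is random for some $\mu\in\mathcal P$ such that $\En(\epsilon\mu)<\infty$ for some $\epsilon>0$.
\item\label{it:hat} $\widehat\M_X$ is $\phi$-summable.
\end{enumerate}
\end{thm}

As in \cite{MR}, the main task is to build a left-c.e.\ measure of small mass whose potential is large on a given $\Sigma^0_1$-class. We replace the dynamic weight of \cite{MR} with a greedy construction. It is analyzed by means of a functional familiar from the theory of congested networks \cite{BMW}. Let
\[
\mathcal K_j=\{\mu\in\mathcal P\colon\En(4^{-j}\mu)\leq2\}.
\]

\begin{lem}\label{lem:greedy}
Let $V$ be a $\Sigma^0_1$-class on which no member of $\mathcal K_j$ is concentrated. Uniformly in $j$ and an index for $V$, there is a left-c.e.\ measure of mass at most $2\cdot4^{-j}$ whose potential exceeds $j$ everywhere on $V$.
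\end{lem}

\begin{proof}
Let
\[
J(\mu)=\sum_{\sigma}\int_0^{\mu[\sigma]}\phi(|\sigma|,t)\;dt.
\]
Call a simple measure $\mu$ \emph{cheap} if it is supported in $V$ and $J(\mu)\leq(j+1)\|\mu\|$. We claim that every cheap $\mu$ has $\|\mu\|<2\cdot4^{-j}$. If not, then $\mu'=\mu/\|\mu\|$ satisfies $4^{-j}\mu'\leq\mu/2$, and so
\[
\En(4^{-j}\mu')\leq\frac{4^{-j}}{\|\mu\|}\sum_\sigma\mu[\sigma]\,\phi(|\sigma|,\mu[\sigma]/2)\leq\frac{4^{-j}}{\|\mu\|}\,2J(\mu)\leq2(j+1)4^{-j}\leq2.
\]
Thus $\mu'\in\mathcal K_j$, contrary to the hypothesis.

Suppose that $\mu$ is cheap and has constant density on a cylinder $[\sigma]\subseteq V$. For $q\geq0$, let $\mu_q=\mu+q\lambda|_{[\sigma]}$, and let $p(q)$ be the constant value of $\Pot\mu_q$ on $[\sigma]$. By tameness, $p$ is a computable, continuous function. Since $\phi$ is nondecreasing,
\[
J(\mu_q)-J(\mu)\leq\sum_\tau(\mu_q[\tau]-\mu[\tau])\,\phi(|\tau|,\mu_q[\tau])=p(q)\,(\|\mu_q\|-\|\mu\|).
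\]
So $\mu_q$ is cheap whenever $q$ is rational and $p(q)\leq j+1$. By the claim, $p(q)>j+1$ for large $q$. Therefore either $p(0)>j$, or $j<p(q)<j+1$ for some rational $q$. Searching for both possibilities, we find a cheap measure above $\mu$ whose potential exceeds $j$ on $[\sigma]$.

Now start with the zero measure and enumerate cylinders whose union is $V$. Split each one into finitely many cylinders on which the current density is constant, and treat these in turn as above. This gives a computable nondecreasing sequence of cheap measures. Its limit is as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:energy}]
Clearly \eqref{it:hat} implies \eqref{it:series}.

Assume that \eqref{it:measure} fails. We use the compactness argument of \cite[Theorem~4.8]{MR}. The classes $\mathcal K_j$ are uniformly $\Pi^0_1$, so the classes $V_j=\bigcap_{\mu\in\mathcal K_j}\mathcal U^\mu$ are uniformly $\Sigma^0_1$. By (R3), $X\in V_j$ and no member of $\mathcal K_j$ is concentrated on $V_j$. Let $\mu_j$ be given by Lemma~\ref{lem:greedy}. The measure $\sum_j2^j\mu_j$ is finite and left-c.e., so for each $\epsilon>0$ we have $\epsilon\M\geq\mu_j$ for all large $j$. Hence $\Pot(\epsilon\M)(X)=\infty$, and \eqref{it:series} fails.

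Finally, assume \eqref{it:measure}, with $\epsilon$ rational. We claim that for all $n$ and all $t>0$,
\begin{equation}\label{eq:maximal}
\mu\{Y\colon\widehat\mu_Y(n)>2t\}\leq2\,\mu\{Y\colon\mu[Y\uh n]>t\}.
\end{equation}
The set on the left is a disjoint union of cylinders $[\rho]$ with $|\rho|\leq n$ and $2^{|\rho|-n}\mu[\rho]>2t$. Within such a cylinder, the strings of length $n$ that have mass at most $t$ carry total mass at most $2^{n-|\rho|}t<\mu[\rho]/2$. This proves \eqref{eq:maximal}. Integrate it with respect to the nondecreasing function $t\mapsto\phi(n,\epsilon t)$ and sum over $n$ to get
\[
\int\sum_n\phi\bigl(n,\epsilon\widehat\mu_Y(n)/2\bigr)\;d\mu(Y)\leq2\int\Pot(\epsilon\mu)\;d\mu<\infty.
\]
By (R2), $\widehat\mu_X$ is $\phi$-summable. By (R1), so is $\widehat\M_X$.
\end{proof}

%%%%%%%%
\section{How much can a map spread a set?}
%%%%%%%%

No computability is involved in this section. We begin with the Beck--Fiala lemma \cite{BF} in its weighted form, and recall its short proof.

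\begin{lem}\label{lem:BF}
Let $v_1,\dots,v_k\in\mathbb R^d$ satisfy $\|v_i\|_1\leq1$, and let $x_1,\dots,x_k\in[0,1]$. There are $e_1,\dots,e_k\in\{0,1\}$ such that $\bigl\|\sum_i(e_i-x_i)v_i\bigr\|_\infty\leq1$.
\end{lem}

\begin{proof}
We move $x$ within $[0,1]^k$. An index $i$ is \emph{floating} while $0<x_i<1$. A coordinate $c$ is \emph{active} while the sum of $|v_i(c)|$ over the floating $i$ exceeds $1$. As long as some index is floating, there are fewer active coordinates than floating indices. So we can move the floating $x_i$ along a line, without changing the active coordinates of $\sum_ix_iv_i$, until one of them reaches $0$ or $1$. Repeat this until no index is floating. A coordinate is unchanged while it is active, and its net change afterward is at most $1$.
\end{proof}

\begin{thm}\label{thm:pullback}
Let $m$ be a profile, let $A\subseteq2^\omega$ be measurable with $\lambda(A)\geq3/4$, and let $F\colon A\to2^N$ be measurable. There are a probability measure $\mu$ on $A$, of bounded density with respect to $\lambda$, and a probability measure $\nu$ on $2^N$ such that
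\begin{enumerate}
\item\label{it:in} $\mu[\sigma]\leq100\,m(|\sigma|)$ for every $\sigma\in2^{<\omega}$, and
\item\label{it:out} $\nu[F(X)\uh n]\geq m(n)/100$ for every $n\leq N$ and $\mu$-almost every $X$.
\end{enumerate}
\end{thm}

The idea is to work from short outputs to long ones. An output that is too light is either deleted or inflated to the required mass. Lemma~\ref{lem:BF} lets us make these choices so that they barely disturb shorter strings, on either side of the map.

\begin{proof}
For $|\tau|\leq N$, let $A_\tau=\{X\in A\colon F(X)\succeq\tau\}$. Define a measure $\pi$ on $2^N$ by
\[
\pi[\tau]=\lambda(A_\tau)+2^{-|\tau|}.
\]
(The second term will limit the amount of inflation.) Let $n_0=0$, and for $j\geq1$ let $n_j$ be the largest $n\leq N$ such that $m(n)\geq10^{-j}$. Fix $r\geq1$ with $n_r=N$.

We define weights $w_j\colon2^N\to[0,\infty)$ for $j\leq r$. Given $w_j$, let $\mu_j$ be the measure on $A$ with density $w_j\circ F$ with respect to $\lambda$, and let $\nu_j$ be the measure with density $w_j$ with respect to $\pi$. Note that $\mu_j(A_\tau)\leq\nu_j[\tau]$. A weight that becomes $0$ will remain $0$, and we will ensure the following.
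\begin{itemize}
\item[(a)] $w_j(\tau)$ depends only on $\tau\uh n_j$, and $w_j\leq2^{n_j}m(n_j)$.
\item[(b)] If $|\tau|=n_j$, then $\nu_j[\tau]=0$ or $\nu_j[\tau]\geq10^{-j}$.
\item[(c)] If $i<j$ and $|\sigma|=n_i$, then $|\mu_j[\sigma]-\mu_{j-1}[\sigma]|$ and $|\nu_j[\sigma]-\nu_{j-1}[\sigma]|$ are at most $2^{j-i+1}10^{-j}$.
\end{itemize}

Let $w_0=1$. At stage $j\geq1$, call a string $\tau$ of length $n_j$ \emph{light} if $x_\tau=10^j\nu_{j-1}[\tau]$ lies in $(0,1)$. To each light $\tau$ we associate a vector $v_\tau$. It has two coordinates for every pair $(i,\sigma)$ with $i<j$ and $|\sigma|=n_i$, namely
\[
2^{i-j-1}\,\frac{\mu_{j-1}([\sigma]\cap A_\tau)}{\nu_{j-1}[\tau]}\qquad\text{and}\qquad2^{i-j-1}\,\mathbf 1_{\sigma\preceq\tau}.
\]
Then $\|v_\tau\|_1\leq\sum_{i<j}2^{i-j}<1$. Take $e_\tau\in\{0,1\}$ from Lemma~\ref{lem:BF}. Let $w_j=(e_\tau/x_\tau)w_{j-1}$ on the extensions of each light $\tau$, and let $w_j=w_{j-1}$ elsewhere.

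Property (b) is immediate. If $\tau$ is light and $e_\tau=1$, then the new weight above $\tau$ is $10^{-j}/\pi[\tau]\leq2^{n_j}m(n_j)$. No other weight increases, and $2^nm(n)$ is nondecreasing, so (a) holds. For (c), we have
\begin{align*}
\mu_j[\sigma]-\mu_{j-1}[\sigma]&=10^{-j}\sum_{\tau\text{ light}}(e_\tau-x_\tau)\frac{\mu_{j-1}([\sigma]\cap A_\tau)}{\nu_{j-1}[\tau]},\\
\nu_j[\sigma]-\nu_{j-1}[\sigma]&=10^{-j}\sum_{\tau\text{ light}}(e_\tau-x_\tau)\mathbf 1_{\sigma\preceq\tau},
\end{align*}
and both sums have absolute value at most $2^{j-i+1}$ by the choice of the $e_\tau$. This completes the construction.

Summing (c) over $j$ shows that, for $|\sigma|=n_i$,
\begin{equation}\label{eq:error}
|\mu_r[\sigma]-\mu_i[\sigma]|\leq10^{-i}/2\qquad\text{and}\qquad|\nu_r[\sigma]-\nu_i[\sigma]|\leq10^{-i}/2.
\end{equation}
Taking $i=0$ gives $\|\mu_r\|\geq1/4$ and $0<\|\nu_r\|\leq5/2$. Let $\mu$ and $\nu$ be the normalizations of $\mu_r$ and $\nu_r$.

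Both conclusions are trivial at length $0$. If $|\sigma|>N$, then (a) gives $\mu_r[\sigma]\leq2^{N-|\sigma|}m(N)\leq m(|\sigma|)$. Now let $1\leq n\leq N$, and choose $i\geq1$ with $n_{i-1}<n\leq n_i$. Then
\[
10^{-i}\leq m(n)\leq m(n_{i-1}+1)\leq10^{1-i},
\]
and so $m(n_{i-1})\leq2\cdot10^{1-i}$. If $|\sigma|=n$, then (a) and \eqref{eq:error} give
\[
\mu_r[\sigma]\leq\mu_r[\sigma\uh n_{i-1}]\leq m(n_{i-1})+10^{1-i}/2\leq25\cdot10^{-i}\leq25\,m(n).
\]
This proves \eqref{it:in}. For $\mu$-almost every $X$, the string $\tau=F(X)$ has $w_r(\tau)>0$, and hence $w_i(\tau)>0$. By (b) and \eqref{eq:error},
\[
\nu_r[\tau\uh n]\geq\nu_r[\tau\uh n_i]\geq10^{-i}/2\geq m(n)/20.
\]
This proves \eqref{it:out}.
\end{proof}

%%%%%%%%
\section{Thickness}
%%%%%%%%

Theorem~\ref{thm:pullback} applies to maps that are defined on a set of large measure. A Turing functional may instead converge on a set that has small measure but large capacity. To handle this, we enlarge each open set to the set of points near which it has large capacity. This operation plays the part that optimal covers play in \cite{Miller}. Fix a tame kernel $\phi$.

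\begin{defn}
Let $U\subseteq2^\omega$ be open and let $a,\delta>0$. Say that $U$ is \emph{$(a,\delta)$-large above $\sigma$} if there is a simple measure $\mu$, with support contained in $U\cap[\sigma]$, such that $\|\mu\|>a$ and $\max\Pot^{|\sigma|}\mu<\delta$.

Say that $U$ is \emph{thick at $X$} if for all $C,\delta>0$ there are infinitely many $n$ such that $U$ is $(C2^{-n},\delta)$-large above $X\uh n$. Let $U^\phi$ be the (Borel) set of points at which $U$ is thick.
\end{defn}

For a $\Sigma^0_1$-class $U$ and rational $a$ and $\delta$, largeness is a $\Sigma^0_1$ property, uniformly in all parameters.

\begin{lem}\label{lem:basic}
Let $U$ and $V$ be open.
\begin{enumerate}
\item\label{it:contains} $U\subseteq U^\phi$.
\item\label{it:union} $(U\cup V)^\phi=U^\phi\cup V^\phi$.
\item\label{it:mono} If $\psi\geq\phi$ is a tame kernel, then $U^\psi\subseteq U^\phi$.
\end{enumerate}
\end{lem}

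\begin{proof}
If $[X\uh n]\subseteq U$ and $C'>C$ is an integer, then $\mu=C'\lambda|_{[X\uh n]}$ has mass greater than $C2^{-n}$ and $\Pot^n\mu\leq\sum_{k\geq n}\phi(k,C'2^{-k})$. This bound tends to $0$, which proves \eqref{it:contains}.

A clopen subset of $U\cup V$ can be partitioned into a clopen subset of $U$ and a clopen subset of $V$. Restricting a measure does not increase its potential. So if $U\cup V$ is $(2a,\delta)$-large above $\sigma$, then $U$ or $V$ is $(a,\delta)$-large above $\sigma$. It follows that if $(C_1,\delta_1)$ and $(C_2,\delta_2)$ witness that $U$ and $V$ are not thick at $X$, then $(2\max\{C_1,C_2\},\min\{\delta_1,\delta_2\})$ witnesses the same for $U\cup V$. The other inclusion in \eqref{it:union} is clear, as is \eqref{it:mono}.
\end{proof}

The next lemma is a form of balayage: mass on $U^\phi$ can be swept into $U$ at almost no cost.

\begin{lem}\label{lem:sweep}
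Let $U$ be open, and let $\mu$ be a measure of bounded density that is concentrated on $U^\phi\cap[\sigma]$. If $\|\mu\|>a$ and $\sup\Pot^{|\sigma|}\mu<\delta$, then $U$ is $(a,\delta)$-large above $\sigma$.
\end{lem}

\begin{proof}
Let $C$ bound the density, and choose $\eta>0$ with $\sup\Pot^{|\sigma|}\mu+\eta<\delta$. Every point of $U^\phi\cap[\sigma]$ has a prefix $\rho\succeq\sigma$ above which $U$ is $(C2^{-|\rho|},\eta)$-large. Choose a finite prefix-free set $R$ of such strings with $\sum_{\rho\in R}\mu[\rho]>a$. The measure witnessing largeness above $\rho$ has mass greater than $\mu[\rho]$. Scale these witnesses down by rational factors to get simple measures $\mu_\rho$ such that $\|\mu_\rho\|\leq\mu[\rho]$, while $\mu'=\sum_{\rho\in R}\mu_\rho$ still has mass greater than $a$.

If $\tau$ extends no member of $R$, then $\mu'[\tau]\leq\mu[\tau]$. If $\tau$ extends $\rho\in R$, then $\mu'[\tau]=\mu_\rho[\tau]$. Hence $\Pot^{|\sigma|}\mu'\leq\Pot^{|\sigma|}\mu+\eta<\delta$, and $\mu'$ is the required witness.
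\end{proof}

%%%%%%%%
\section{Preventing amplification}
%%%%%%%%

Fix a set $\F$ of tame kernels. We may assume that $\F$ contains the zero kernel and is closed under addition, since this does not change which sequences are $\F$-summable. Like Miller \cite{Miller}, we force with $\Pi^0_1$-classes of positive measure. It is convenient to name their complements.

\begin{defn}
A $\Sigma^0_1$-class $U$ is \emph{admissible} if $\lambda(U^\phi)<1$ for some $\phi\in\F$.
\end{defn}

The empty set is admissible. By Lemma~\ref{lem:basic}\eqref{it:contains}, $2^\omega$ is not.

\begin{lem}\label{lem:random}
Let $U$ be admissible and let $\psi\in\F$. There is an admissible $V\supseteq U$ such that every $X\notin V$ is $\psi$-random.
\end{lem}

\begin{proof}
By Lemma~\ref{lem:basic}\eqref{it:mono}, there is a $\phi\geq\psi$ in $\F$ with $\lambda(U^\phi)<1$. Potentials below refer to $\phi$. By (R1), for some $C$ the set
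\[
B=\{X\notin U^\phi\colon(\forall n)\;\M(X\uh n)\leq C2^{-n}\}
\]
has positive measure. Choose $k$ with $\sum_{n\geq k}\phi(n,C2^{-n})<1$, and consider the $\Sigma^0_1$-class $W=\{X\colon\Pot^k\M(X)>2\}$. Every sequence outside $W$ is $\psi$-random.

We claim that $W^\phi$ is disjoint from $B$. Otherwise there are $X\in B$, $l\geq k$, and a measure $\mu$ witnessing that $W$ is $(C2^{-l},1)$-large above $X\uh l$. Then $\mu[X\uh l]>\M(X\uh l)$. Whenever $\mu$ exceeds $\M$ at a string, it does so at one of the two immediate extensions. So there is an $X'\succ X\uh l$ with $\mu[X'\uh n]>\M(X'\uh n)$ for all $n\geq l$. This $X'$ is in the support of $\mu$, hence in $W$. But $\Pot^k\M(X')\leq1+\Pot^l\mu(X')<2$, a contradiction.

By the claim and Lemma~\ref{lem:basic}\eqref{it:union}, $V=U\cup W$ is admissible.
\end{proof}

\begin{lem}\label{lem:defeat}
Let $\Q=\bigcup_k\Q_k$ be a complexity condition, written as in \eqref{eq:Qk}, that omits some $\F$-summable profile. Let $U$ be admissible, let $\Gamma$ be a Turing functional, and let $k\in\omega$. There is an admissible $V\supseteq U$ such that if $X\notin V$ and $Y=\Gamma^X\in2^\omega$, then $\M_Y\notin\Q_k$.
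\end{lem}

\begin{proof}
Fix $\phi\in\F$ with $\lambda(U^\phi)<1$; potentials and largeness refer to $\phi$. Let $D_\tau$ be the $\Sigma^0_1$-class $\{X\colon\Gamma^X\succeq\tau\}$. If $U\cup\bigcup_{|\tau|=N}D_\tau$ is admissible for some $N$, then we take it as $V$, since $\Gamma$ is partial on its complement. So by Lemma~\ref{lem:basic}\eqref{it:union}, we may assume that
\begin{equation}\label{eq:total}
\lambda\Bigl(\bigcup_{|\tau|=N}(U\cup D_\tau)^\phi\Bigr)=1\quad\text{for every }N.
\end{equation}

\emph{Choosing a cylinder and a profile.}
Let $m_0\notin\Q$ be a profile, and $\epsilon>0$, such that $\sum_n\phi(n,\epsilon m_0(n))<\infty$. Pick $X_0\notin U^\phi$. There are rationals $C,\delta>0$ such that, for all large $l$, $U$ is not $(C2^{-l},\delta)$-large above $X_0\uh l$. Fix such an $l$, large enough that $200C2^{-l}\leq\epsilon$ and
\[
\sum_{n\geq l}\bigl(\phi(n,200C2^{-n})+\phi(n,\epsilon m_0(n))\bigr)<\delta.
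\]
Put $\sigma=X_0\uh l$, $a=C2^{-l}$, and $m(n)=\max\{2^{-n},m_0(l+n)\}$. Then $m$ is a profile, and $m\notin\Q$ because $m\geq2^{-l}m_0$. Moreover,
\begin{equation}\label{eq:budget}
\sum_{n\in\omega}\phi(l+n,200a\,m(n))<\delta.
\end{equation}

\emph{Compressing the output.}
Let $c\geq1$. A \emph{$c$-certificate} consists of a number $N$, a set $S\subseteq2^N$, and a rational-valued measure $\nu$ on $2^N$ with $\|\nu\|\leq2$, such that
\begin{itemize}
\item[(i)] $(2^{-c}\nu[\tau\uh0],\dots,2^{-c}\nu[\tau\uh N],0,0,\dots)\notin\Q_c$ for every $\tau\in S$, and
\item[(ii)] $U\cup\bigcup_{\tau\in S}D_\tau$ is $(a,\delta)$-large above $\sigma$.
\end{itemize}
Being a $c$-certificate is a $\Sigma^0_1$ property, uniformly in $c$. Note that it does not mention $m$, which may be noncomputable.

We show that $c$-certificates exist. The sequence $2^{-c}m/100$ is not in the closed set $\Q_c$. So for some $N$, it remains outside $\Q_c$ when its terms after the $N$th are replaced by $0$. Let $F(X)$ be the least $\tau\in2^N$ such that $\sigma X\in(U\cup D_\tau)^\phi$. By \eqref{eq:total}, $F$ is defined almost everywhere. Take $\mu$ and $\nu$ from Theorem~\ref{thm:pullback}, and let
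\[
S=\{\tau\in2^N\colon(\forall n\leq N)\;\nu[\tau\uh n]\geq m(n)/100\}.
\]
Increase $\nu$ slightly to make it rational-valued. Since $\Q_c$ is closed downward, (i) holds. Define a measure $\mu'$ on $[\sigma]$ by $\mu'[\sigma\rho]=2a\mu[\rho]$. It has bounded density and mass $2a$, and it is concentrated on $(U\cup\bigcup_{\tau\in S}D_\tau)^\phi$. Since $\mu'[\sigma\rho]\leq200a\,m(|\rho|)$, we have $\sup\Pot^l\mu'<\delta$ by \eqref{eq:budget}. Lemma~\ref{lem:sweep} now gives (ii).

By searching, we obtain a computable sequence of $c$-certificates $(N_c,S_c,\nu_c)$. The function $\tau\mapsto\sum_{c\geq1}2^{-c/2}\nu_c[\tau]$ is a multiple of a left-c.e.\ semimeasure. So we can fix $c\geq k$ large enough that $\M(\tau)\geq2^{-c}\nu_c[\tau]$ for all $\tau$. By (i), every $Y$ that extends a member of $S_c$ has $\M_Y\notin\Q_c$, and hence $\M_Y\notin\Q_k$.

\emph{Extending $U$.}
Suppose that $D_\tau\smallsetminus U^\phi$ is $\lambda$-null for every $\tau\in S_c$. Since $U\subseteq U^\phi$, the simple measure witnessing (ii) is then concentrated on $U^\phi$. By Lemma~\ref{lem:sweep}, $U$ is $(a,\delta)$-large above $\sigma$, contrary to the choice of $l$. So there are $\tau\in S_c$ and a cylinder $[\rho]\subseteq D_\tau$ with $\lambda([\rho]\smallsetminus U^\phi)>0$. Let $V=U\cup(2^\omega\smallsetminus[\rho])$. The sets $V^\phi$ and $U^\phi$ agree on $[\rho]$, so $V$ is admissible. If $X\notin V$, then $\Gamma^X\succeq\tau$, as required.
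\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
There are only countably many kernels, functionals, and complexity conditions. Fix a representation \eqref{eq:Qk} of each condition. Build admissible classes $\emptyset=U_0\subseteq U_1\subseteq\cdots$ by applying Lemma~\ref{lem:random} to every $\psi\in\F$, and Lemma~\ref{lem:defeat} to every triple $(\Q,\Gamma,k)$ such that $\Q$ omits an $\F$-summable profile. No $U_i$ equals $2^\omega$, so by compactness there is an $X\notin\bigcup_iU_i$. This $X$ is $\F$-random, and by construction \eqref{it:some} implies \eqref{it:profile}.

Assume \eqref{it:profile}, and let $Z$ be $\F$-random. By Theorem~\ref{thm:energy}, the profile $\widehat\M_Z/\widehat\M_Z(0)$ is $\F$-summable, so it is in $\Q$. It dominates $\M_Z$, so $Z$ satisfies $\Q$. This proves \eqref{it:every}. Finally, \eqref{it:every} implies \eqref{it:some}, with $Y=X$.
\end{proof}

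We now show that neither effectivity hypothesis can be dropped.

\begin{rem}\label{rem:tame}
It is not enough for the sums in the definition of tameness to be finite. Let $g$ be a computable one-to-one enumeration of $\emptyset'$, and let $\phi(n,t)=2^{n-g(n)}t$. We claim that every $\phi$-random sequence computes a Martin-L\"of random, although not every $\phi$-random sequence is Martin-L\"of random.

Let $\{U_k\}$ be a universal Martin-L\"of test. Since $\sum_k2^k\lambda|_{U_{2k}}$ is a finite left-c.e.\ measure, there is an $\epsilon>0$ such that $\M(\sigma)\geq\epsilon2^{k-|\sigma|}$ whenever $[\sigma]\subseteq U_{2k}$. Suppose that $X$ is $\phi$-random but not Martin-L\"of random. Then $X$ computes a function $b$ with $[X\uh b(k)]\subseteq U_{2k}$. If $n\geq b(g(n))$, then $\phi(n,\M(X\uh n))\geq\epsilon$, so there are only finitely many such $n$. Hence $X$ computes $\emptyset'$, and therefore Chaitin's $\Omega$.

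For the second assertion we insert zeros into $\Omega$, a device used by Bienvenu and Downey \cite{BD}. Take a functional $\Delta$ such that $\Delta^\Omega$ is total and $g(n)>2k$ whenever $n\geq\Delta^\Omega(k)$. Define a total functional that copies its oracle, with one exception. If the output has length $n$, exactly $k$ zeros have been inserted, and the bits copied so far make $\Delta(k)$ converge within $n$ steps to a value at most $n$, then it inserts a zero. Let $Z$ be the image of $\Omega$. It is random for the image of $\lambda$, which is a computable measure. So $\M(Z\uh n)$ is within a constant factor of $2^{i(n)-n}$, where $i(n)$ counts the insertions in $Z\uh n$. Since $i(n)\to\infty$, $Z$ is not Martin-L\"of random. Since $i(n)\leq g(n)/2+1$, it is $\phi$-random.
\end{rem}

\begin{rem}\label{rem:pi2}
The class $\{u\colon(\forall k)(\exists n)\;u(n)<2^{-k-3n/4}\}$ has the closure property of a complexity condition, but it is $\Pi^0_2$. Every strongly $1/2$-random sequence computes a sequence of effective packing dimension greater than $3/4$ \cite{FHPVW,BDS}, and any such sequence satisfies this condition. On the other hand, $\Omega\oplus0^\omega$ is strongly $1/2$-random and does not satisfy it.
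\end{rem}

%%%%%%%%
\section{Applications}
%%%%%%%%

Two consequences of Theorem~\ref{thm:main} are immediate. For the second, let $\F$ be the set of all tame kernels for which $Z$ is random.

\begin{cor}
Let $\phi$ be a tame kernel and let $\psi$ be any kernel. Every $\phi$-random sequence computes a $\psi$-random sequence if and only if every $\phi$-random sequence is $\psi$-random.
\end{cor}

\begin{cor}
For every $Z\in2^\omega$ there is an $X$ that is random for exactly the same tame kernels as $Z$, and such that every complexity condition satisfied by some $Y\leq_TX$ is satisfied by $Z$.
\end{cor}

\subsection*{Between energy randomness and strong randomness}

For computable $s\in(0,1)$ and computable $p\in(0,\infty]$, call $X$ \emph{$(s,p)$-random} if the sequence $2^{sn-\KM(X\uh n)}$ is in $\ell^p$. This is $\phi$-randomness for the tame kernel $(2^{sn}t)^p$ if $p<\infty$, and for the tame kernel $\max\{0,2^{sn}t-1\}$ if $p=\infty$.

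\begin{cor}\label{cor:sp}
Let $s,s'\in(0,1)$ and $p,q\in(0,\infty]$ be computable. Every $(s,p)$-random sequence computes an $(s',q)$-random sequence if and only if either $s'<s$, or $s'=s$ and $q\geq p$.
\end{cor}

\begin{proof}
In the two listed cases, $(s,p)$-randomness implies $(s',q)$-randomness. Otherwise we apply Theorem~\ref{thm:main}. If $s'>s$, use the profile $2^{-rn}$ with $s<r<s'$. If $s'=s$ and $q<p$, use $2^{-sn}(1+n/b)^{-1/q}$, which is a profile when $b$ is large.
\end{proof}

When $q=1$, the last profile works for all $p>1$ at once. Taking $\F$ to consist of the kernels $(2^{sn}t)^p$ for rational $p>1$ proves Theorem~\ref{thm:s}.

\begin{rem}\label{rem:pointwise}
Bounds on individual lengths do not see the parameter $p$. For computable $h$, $(s,p)$-randomness implies strong $h$-randomness only if $h(n)\leq sn+O(1)$. Indeed, suppose that $h(k_i)\geq sk_i+2i$ for all $i$, and let
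\[
m(n)=\sup_i2^{-i-sk_i}\min\{1,2^{k_i-n}\}.
\]
Then $m$ is a multiple of a profile, $2^{sn}m(n)$ is in every $\ell^p$, and $2^{h(n)}m(n)$ is unbounded. Now apply Theorem~\ref{thm:main}.
\end{rem}

\subsection*{\texorpdfstring{$f$}{f}-energy randomness}

Let $f\colon\omega\to[0,\infty)$ be computable, and assume that $|f|=\sum_nf(n)2^{-n}$ is a positive computable real. Then $f(n)t$ is a tame kernel, and by Theorem~\ref{thm:energy} it defines the $f$-energy randomness of \cite{MR}. Let
\[
f^*(k)=\sum_{n\in\omega}f(n)\min\{1,2^{k-n}\}.
\]
This is the $f$-energy of the uniform probability measure on a cylinder of length $k$.

\begin{cor}
Let $f$ and $g$ be computable, with $|f|$ and $|g|$ positive and computable. Every $f$-energy random sequence computes a $g$-energy random sequence if and only if $g^*=O(f^*)$.
\end{cor}

\begin{proof}
We check Theorem~\ref{thm:main}\eqref{it:profile}. Suppose that $g^*(k_i)\geq2^if^*(k_i)$ for all $i$. Since $f^*\geq|f|$, the sequence
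\[
m(n)=\sum_i\frac{2^{-i}}{f^*(k_i)}\min\{1,2^{k_i-n}\}
\]
is a multiple of a profile. It has $\sum_nf(n)m(n)<\infty$ and $\sum_ng(n)m(n)=\infty$.

Conversely, assume that $g^*=O(f^*)$, and let $m$ be a profile. The function $H(t)=\inf_km(k)(1+2^kt)$ is concave and nondecreasing, and $m(n)\leq H(2^{-n})\leq2m(n)$. Interpolating linearly between the points $2^{-n}$ and using concavity, we can write
\[
H(2^{-n})=c_\infty+\sum_kc_k\min\{1,2^{k-n}\}
\]
with nonnegative coefficients. Hence $\sum_nf(n)H(2^{-n})=c_\infty\sup_kf^*(k)+\sum_kc_kf^*(k)$, where $0\cdot\infty=0$, and likewise for $g$. So if $\sum_nf(n)m(n)$ converges, then so does $\sum_ng(n)m(n)$.
\end{proof}

For example, the $\log^k$-energy randomness of \cite{MR} corresponds to $f(n)=n^{k-1}$, for which $f^*(n)$ has order $n^k$. So for each positive integer $k$, some $\log^k$-energy random sequence computes no $\log^{k+1}$-energy random sequence.

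\subsection*{Strong \texorpdfstring{$h$}{h}-randomness}

\begin{cor}
Let $h$ be computable, with $h(0)=0$, $0\leq h(n+1)-h(n)\leq1$, and $n-h(n)\to\infty$. There is a strongly $h$-random $X$ such that every complexity condition satisfied by some $Y\leq_TX$ contains the sequence $2^{-h}$.
\end{cor}

\begin{proof}
The kernel $\max\{0,2^{h(n)}t-1\}$ defines strong $h$-randomness. It is tame because $n-h(n)$ is computable, nondecreasing, and unbounded. The profile $2^{-h}$ is summable for it.
\end{proof}

In particular, if $g$ is computable and $X$ computes a strongly $g$-random sequence, then $g\leq h+O(1)$. So for these $h$, the logarithmic margin in Hudelson's theorem disappears when complexity is measured by $\KM$.

The corollary also controls whole intervals of lengths. Take $h(n)=sn$ with $s\in(0,1)$ computable, a rational $s'>s$, and a computable function $b$ with $b(n)\geq n$. The complexity condition
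\[
\{u\colon(\exists C)(\forall n)(\exists k\in[n,b(n)])\;u(k)\leq C2^{-s'k}\}
\]
omits $2^{-h}$. So for every $Y\leq_TX$, there are infinitely many $n$ such that $\KM(Y\uh k)<s'k$ for all $k\in[n,b(n)]$. Thus, although packing dimension can be extracted from $X$ (Remark~\ref{rem:pi2}), the gaps between the lengths at which the extraction succeeds have no computable bound.

\subsection*{Measurable maps}

M\'ath\'e \cite{Mathe} proved that for every Borel function on $\mathbb R$ and every $s\in[0,1]$, some compact set of Hausdorff dimension $s$ has an image of dimension at most $s$. On $2^\omega$, Theorem~\ref{thm:pullback} gives a version that is exact up to a constant.

\begin{cor}
Let $F\colon2^\omega\to2^\omega$ be $\lambda$-measurable and let $m$ be a profile. There are probability measures $\mu$ and $\nu$ such that, for all $n$ and all $X$ in the support of $\mu$,
\[
\mu[X\uh n]\leq100\,m(n)\qquad\text{and}\qquad\nu[F(X)\uh n]\geq m(n)/100.
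\]
\end{cor}

\begin{proof}
By Lusin's theorem, the restriction of $F$ to some compact set $A$ with $\lambda(A)\geq3/4$ is continuous. Apply Theorem~\ref{thm:pullback} to the map $X\mapsto F(X)\uh N$ on $A$ to get $\mu_N$ and $\nu_N$, and extend $\nu_N$ arbitrarily to $2^\omega$. Pass to a subsequence along which these measures converge weakly to $\mu$ and $\nu$. The first inequality is preserved in the limit. If $X$ is in the support of $\mu$, then $A\cap F^{-1}[F(X)\uh n]$ is relatively clopen in $A$ and has positive $\mu$-measure. So it has positive $\mu_N$-measure for all large $N$ in the subsequence, which gives the second inequality.
\end{proof}

Take $m(n)=2^{-sn}$ with $s\in(0,1)$. Then the support of $\mu$ has positive $s$-dimensional Hausdorff measure, while the $s$-potential of $\nu$ is infinite on its image. So every measurable map sends some compact set of positive $s$-dimensional Hausdorff measure to a set of $s$-capacity zero. This is the classical counterpart of Theorem~\ref{thm:s}.

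\end{document}
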